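# Backlog Growth and Delay Exponents of Universal Computing Network Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal Computing Network Control (UCNC) routes packets according to virtual queues and schedules them by hop count. For i.i.d. arrivals with finite variance in the interior of the capacity region, its backlog at time $t$ is known to be $o(t)$. We determine how far this guarantee can be strengthened. The backlog is almost surely $o(t^{1/p})$ if the arrivals have a finite $p$-th moment, $p\ge2$, and $O(\log t)$ if they are bounded. Neither rate can be improved, even at arbitrarily small load and even if the scheduler is replaced by any other. In particular, UCNC is not strongly stable. We then isolate the scheduler by giving each flow a single route. On a star of $n$ nodes with unit capacities, we allow chains of at most $M$ functions, arbitrary flow scaling, and at most $M$ slots of work arriving per slot. At every fixed load, the worst-case average delay is $M^{\Theta(n)}$ as $M\to\infty$, whereas a static division of capacity has delay $O(M)$ on the instances that give the lower bound.

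## I. Introduction

A distributed computing network carries each flow through a chain of service functions on the way to its destinations. Since many of the intended services are interactive, a control policy is judged by its delay as well as by the rates it supports.

Zhang, Sinha, Llorca, Tulino and Modiano [1] introduced UCNC, which supports every mix of unicast and multicast service chains in the interior of the capacity region. It extends the Universal Max-Weight policy of Sinha and Modiano [2]. Routes minimize a cost defined by **virtual queues**, and contention is resolved by the extended nearest-to-origin (ENTO) rule. The virtual-queue approach has since been applied to data-intensive services [3] and to service graphs [4].

The guarantees in [1], [2] differ for the two kinds of queues. The virtual queues are *strongly stable*: their time-averaged expected length is finite. The physical queues are only shown to be *rate stable*: their length is $o(t)$. Rate stability, which is also the criterion in [3], does not imply finite average delay; see [5] for a comparison of stability notions. Yet the simulations in [1], [2] show much smaller delays than those of backpressure, whose backlog on fixed routes has a bound quadratic in the route length [6]. This raises two questions. Are the physical queues of UCNC strongly stable? When they are, is the delay bounded by a polynomial of fixed degree?

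The closest earlier results concern **adversarial** arrivals. Gamarnik [7] proved that nearest-to-origin scheduling is stable even at injection rate one. Andrews et al. [8] showed that an adversary can make its queues exponentially large on a growing family of networks. That adversary controls the timing of injections, and it is not constrained by a routing policy. For a single route, ENTO is the first-buffer-first-served rule, whose stability is classical [9], [10]. We know of no earlier result that settles either question under i.i.d. arrivals.

We answer both questions negatively, with matching upper bounds.

- We improve the $o(t)$ bound to $o(t^{1/p})$ for arrivals with a finite $p$-th moment, $p\ge2$, and to $O(\log t)$ for bounded arrivals.
- We show that both rates are best possible at every positive load. The example has two constant-rate flows and one random flow. It holds for every tie-breaking rule and *every scheduling policy*, so the fault lies in the routing.
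- For fixed routes and bounded work per slot, we bound the delay of ENTO by a polynomial in the route length whose degree is linear in the number of resources.
- We show that a linear degree is necessary at every fixed load, already for unicast traffic on a star. This construction uses flow scaling and batch arrivals.

Section II gives the model. Sections III and IV treat routing and scheduling, respectively. Section V restores strong stability for bounded arrivals, and Section VI concludes. The proofs are in the Appendix.

## II. System Model

We use the model of [1] and make its timing conventions explicit.

### A. Network, service and traffic model

The network is a directed graph with $n$ nodes. A *resource* is a link or a computation node with positive capacity $\mu_e$, and $\bar m$ is the number of resources.

A commodity has a source, a set of destinations, and a chain of functions, each available at specified nodes. Function $i$ has a computation requirement $r_i>0$ and a scaling factor $\xi_i>0$. After $i$ functions a packet has size $w_i=\xi_1\cdots\xi_i$, with $w_0=1$. It then uses $w_i$ units of capacity on a link and $r_{i+1}w_i$ units at the next function. Dividing by $\mu_e$ gives the *work* of that hop, measured in slots. Like the micro packets of [1], a packet changes size but is not split.

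A *route* is a service chain path or Steiner tree, as in [1], so it has no cycle between consecutive functions. Each transmission and each function counts as one hop. With at most $M$ functions, a packet makes at most $n(M+1)$ hops to any destination.

The network starts empty, and arrivals are i.i.d. across slots with total mean $\lambda$. A resource performs at most one unit of work per slot, and partial service is retained. A packet can be served in the slot in which it arrives. If it finishes a hop in slot $t$, it joins its next queue or queues in slot $t+1$.

The *load* is the largest mean work per slot at a resource, minimized over all divisions of the commodities among their routes. The capacity region consists of the arrival rates with load at most one [1].

### B. The UCNC policy

Let $A_e(t)$ be the capacity that the packets arriving in slot $t$ will use at $e$. The virtual queues start at zero and satisfy
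$$\tilde Q_e(t+1)=\big(\tilde Q_e(t)+A_e(t)-\mu_e\big)^+ .\tag{1}$$

The routing policy $\pi^*$ sends all slot-$t$ arrivals of a commodity along one route of minimum cost, where a unit of capacity at $e$ costs $\tilde Q_e(t)$. Ties may be broken in any way that does not depend on future arrivals.

Under ENTO, each resource works without idling and serves packets in increasing order of the number of hops they have made. Equal hop counts are served first-come-first-served, and multicast copies inherit the hop count. UCNC is $\pi^*$ together with ENTO.

### C. Performance measures

The *backlog* $Q(t)$ is the number of packets that arrived before slot $t$ and are not fully delivered at its start. Following Little's law, we define the *average delay* as
$$D=\limsup_{T\to\infty}\frac1{\lambda T}\sum_{t<T}\mathbb E\,Q(t).$$
The network is strongly stable if $D<\infty$.

## III. Limits of Dynamic Routing

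We first sharpen Theorem 3 of [1].

**Theorem 1.** *Consider UCNC with any mix of unicast and multicast traffic at load less than one. With probability one:*

*(a) $Q(t)=o(t^{1/p})$ if the arrivals have a finite $p$-th moment, where $p\ge2$;*

*(b) $Q(t)=O(\log t)$ if the arrivals are bounded.*

The proof, in Appendix A, bounds the backlog by a multiple of the *running maximum* of the virtual queues. One might expect the physical network to recover from an old maximum. The next theorem shows that it need not.

**Theorem 2.** *For every $\rho\in(0,1)$ there is a network with three unicast commodities and no processing, where the first two commodities have a constant number of arrivals per slot, such that the following holds. Let routes be chosen by $\pi^*$ with any tie-breaking rule. Let packets be scheduled by any policy, even one that knows all future arrivals.*

*(a) For every $p\ge2$ and every positive function $f(t)=o(t^{1/p})$, the third commodity has an arrival distribution with finite $p$-th moment for which the load is at most $\rho$ and, with probability one,*
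$$Q(t)\to\infty\qquad\text{and}\qquad\limsup_{t\to\infty}Q(t)/f(t)=\infty .$$

*(b) It has a bounded arrival distribution for which the load is at most $\rho$ and $\liminf_{t\to\infty}Q(t)/\log t>0$ with probability one.*

*The distributions do not depend on the tie-breaking rule or the scheduler. In both cases $D=\infty$, although a static routing has finite average delay.*

Thus $o(\sqrt t)$ is the exact guarantee under the finite-variance assumption of [1]. The proof is in Appendix B.

*Interpretation:* Policy $\pi^*$ regards a link with an empty virtual queue as free. It may therefore fill a small link completely while large links are almost unused. When some of the traffic assigned to that link is delayed upstream, the physical link loses service. The virtual queue does not record the loss, and $\pi^*$ never leaves spare capacity to make it up.

## IV. Limits of Packet Scheduling

We now remove the routing decision and ask what delay ENTO itself causes.

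### A. An upper bound for fixed routes

An induction on the hop count, as in [1], [7], loses a factor at every hop. Its bound is therefore at least exponential in the chain length. On a fixed network with fixed routes, the delay is in fact polynomial.

**Theorem 3.** *Suppose that each commodity, unicast or multicast, has a single route, with at most $H$ hops to any destination. Let the load be at most $\rho<1$, and let the total work arriving in a slot be at most $\beta$, where $\beta\ge1$. Then under UCNC, for all $t$,*
$$\mathbb E\,Q(t)\le \frac{c\,\lambda\beta^2}{1-\rho}\,\bar\Gamma\ln(\bar m\beta\bar\Gamma),
\qquad \bar\Gamma=\Big(\frac{42H}{1-\rho}\Big)^{1+40\rho\bar m/(1-\rho)},$$
*where $c$ is an absolute constant.*

The proof, in Appendix C, groups consecutive hop counts into bands of small total load. A band costs a factor linear in its length, and the number of bands is bounded independently of $H$.

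### B. A matching lower bound

Consider the star with a hub and $n-1$ leaves, with links in both directions and with all link and computation capacities equal to one. Let $D^*(n,\rho,M)$ be the supremum of the average delay of UCNC over unicast instances on this star in which

1. each chain has at most $M$ functions, with arbitrary requirements and scaling factors;
2. each function is available at one node, so that routes are unique;
3. the load is at most $\rho$, and the total work arriving in a slot is at most $M$.

**Theorem 4.** *There is an absolute constant $c'>0$ such that, for all $n\ge2$ and $\rho\in(0,1)$,*
$$\frac{c'\rho\,n}{\ln(2/\rho)}\le\liminf_{M\to\infty}\frac{\ln D^*(n,\rho,M)}{\ln M}\le\limsup_{M\to\infty}\frac{\ln D^*(n,\rho,M)}{\ln M}\le3+\frac{120\rho\,n}{1-\rho}.$$
*On the instances that give the lower bound, a static division of capacity has average delay $O(M)$.*

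Hence there is no positive load at which UCNC has a delay bound polynomial jointly in $n$ and $M$, even with fixed routes. By Theorem 3, the size of the arrival batches accounts for at most two units of the upper exponent. The growth with $n$ comes from the length of the chains.

*Idea of the construction:* The leaves are divided into levels, and each level turns bursts into bursts about $M$ times larger. Bursts of one flow block the servers of a level in turn. A second flow, the *pacer*, makes many laps through these servers and is slowed down by the blocking. A third flow laps through a parallel set of servers that mirror the first set. It cannot overtake the pacer, so it accumulates. A rare high-priority *trigger* then interrupts the first set of servers, which leaves the mirrors idle. The accumulated packets escape together and form a burst for the next level. The proof is in Appendix D.

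## V. Extensions

The divergence in Theorem 2 disappears if the virtual system holds back some capacity.

**Proposition 1.** *Replace $\mu_e$ by $(1-\delta)\mu_e$ in (1), where $0<\delta<1$. If the arrivals are bounded and the load is less than $1-\delta$, the resulting policy satisfies $\sup_t\mathbb E\,Q(t)<\infty$.*

The proof is in Appendix E. This change has no effect on Theorem 4, where routes are unique. A delay bound of fixed polynomial degree requires a different scheduler.

## VI. Conclusion

We determined the worst-case growth rate of the backlog under UCNC. For fixed routes on a star at a fixed load, we also determined its delay exponent up to a constant factor. These worst-case results are consistent with the theorems and simulations of [1], and the constant $c'$ that we obtain is very small. We leave open whether the factor $\ln(2/\rho)$ in Theorem 4 can be removed, and whether the same lower bound holds without flow scaling.

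## VII. Appendix

### A. Upper bounds on the growth of the backlog

Constants in this subsection depend on the instance. Let $Y(t)=\|\tilde Q(t)\|_2$. The first lemma is the argument of [1], [2], [7], stated in our model.

**Lemma 1.** *Under UCNC, $Q(t)\le c_1\big(1+\max_{s\le t+1}Y(s)\big)$.*

*Proof.* Let $N_j(t)$ count the packet copies with hop count $j$ in slot $t$. Fix a resource $e$. Let $s<t$ be the last slot in which $e$ did less than one unit of work on hop counts at most $j$. If there is none, put $s=-1$ and $N_i(-1)=0$.

At the end of slot $s$, resource $e$ had finished all such work in its queue. Such work reaching it in $(s,t]$ therefore comes from packets that arrive in $(s,t]$, or from copies that had hop count below $j$ in slot $s$. By (1), the first kind brings at most $t-s+\tilde Q_e(t+1)/\mu_e$. The second brings at most $c_2\sum_{i<j}N_i(s)$.

The resource performed $t-s-1$ units of this work before slot $t$. Thus at most
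$$1+\tilde Q_e(t+1)/\mu_e+c_2\sum_{i<j}N_i(s)$$
remains. At most one copy with hop count $j$ at $e$ is partly served, and the work of a hop is bounded below by a positive constant. Induction on $j$ bounds every $N_j(t)$ as claimed, and $Q(t)\le\sum_jN_j(t)$. ∎

*Proof of Theorem 1:* Let $\mathcal F_t$ be the history before slot $t$. At load less than one and with finite second moments, the proof of Theorem 2 in [1] gives constants $c_0,\kappa>0$ with
$$\mathbb E[Y(t+1)^2\mid\mathcal F_t]\le Y(t)^2+c_0-4\kappa\|\tilde Q(t)\|_1 .\tag{2}$$

Put $\zeta_t=Y(t+1)-Y(t)$ and $y_0=c_0/(2\kappa)$. By Jensen's inequality, $\mathbb E[\zeta_t\mid\mathcal F_t]\le-\kappa$ when $Y(t)\ge y_0$. Also $|\zeta_t|\le G_t$, where $G_t$ is a constant multiple of one plus the number of arrivals in slot $t$.

We use the exponential drift method of Hajek [11] with a truncation. Suppose that $\theta,x>0$ satisfy $\theta e^{\theta x}\,\mathbb E G_0^2\le\kappa/2$. From $e^z\le1+z+z^2e^{\max(z,0)}$ we get
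$$\mathbb E\big[e^{\theta\min(\zeta_t,x)}\mid\mathcal F_t\big]\le1-\theta\kappa/2\qquad\text{when }Y(t)\ge y_0.\tag{3}$$

Suppose that $G_s\le x$ for all $s<T$ and that $Y$ exceeds $y_0+x+y$ by time $T$. Then, starting from some slot in $[1,T]$, it rises by more than $y$ without falling below $y_0$. For each starting slot, (3) and the maximal inequality for supermartingales bound the probability of this by $e^{-\theta y}$. Hence
$$\mathbb P\Big(\max_{s<T}G_s\le x,\ \max_{s\le T}Y(s)>y_0+x+y\Big)\le Te^{-\theta y}.\tag{4}$$

For (a), fix $\eta>0$ and take $x=\eta T^{1/p}$, $\theta=\ln T/(2px)$ and $y=6px$. Then $\theta e^{\theta x}\to0$, and the right side of (4) is $T^{-2}$. The moment assumption gives $\max_{s<T}G_s=o(T^{1/p})$ almost surely. By the Borel–Cantelli lemma,
$$\limsup_{T\to\infty}T^{-1/p}\max_{s\le T}Y(s)\le(6p+1)\eta ,$$
and $\eta$ is arbitrary.

For (b), take $x$ to be a bound on $G_0$, $\theta$ a small constant, and $y=3\theta^{-1}\ln T$. In both cases Lemma 1 completes the proof. ∎

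### B. Divergence under every scheduling policy

*Proof of Theorem 2:* Fix an integer $N\ge\max(8,4/\rho)$. The network has the following links:

- $e_1=(s_3,u)$ of capacity 1, and $e_2=(u,v)$ of capacity 2;
- *middle links* $(a_i,b_i)$, $1\le i\le N$, of capacity $N$;
- links of capacity $N+3$, namely $(s_1,a_i)$ and $(b_i,d_1)$ for all $i$, $(b_i,a_{i+1})$ for $i<N$, and $(s_2,a_1)$, $(b_N,d_2)$, $(s_2,u)$, $(v,d_2)$.

Commodity 1 sends $N+1$ packets per slot from $s_1$ to $d_1$. Commodity 2 sends two packets per slot from $s_2$ to $d_2$. It has a short route through $e_2$ and a long route through all the middle links. Commodity 3 sends $X(t)$ packets from $s_3$ to $v$, necessarily through $e_1$ and $e_2$. Here $X(t)$ is even, with finite variance and $\mathbb EX(t)\le\rho$.

Spread commodity 1 evenly over the middle links and put commodity 2 on its long route. Each link that they use then carries at most four packets per slot. So the load is at most $\rho$. Under this routing only $e_1$ has a queue, and its mean length is bounded.

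*1) The virtual queues.* The links of capacity $N+3$ always have zero virtual queues. Let $z_i(t)$ be the virtual queue of middle link $i$. We claim that $\max_iz_i\le6$ and $\min_iz_i\le3$ at all times.

Assume this in the current slot. A middle link not used by commodity 1 falls to zero, since $6+2\le N$. The route of commodity 1 costs $\min_iz_i$, so each middle link on it ends the slot at no more than $\min_iz_i+3$. If the minimum is zero, all links end at no more than 3. If it is positive, that route contains exactly one middle link. This proves the claim.

Moreover, commodity 1 exceeds the capacity of some middle link in every slot. So for $t\ge1$ the long route costs between 1 and $6N$.

Let $q(t)$ be the virtual queue of $e_2$. It is always even. If $q(t)=0$ and $t\ge1$, commodity 2 strictly prefers the short route. The positive part in (1) is therefore never needed:
$$q(t+1)=q(t)+A_{e_2}(t)-2,\qquad t\ge1.\tag{5}$$

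For $i=1,2$, define $V_i(0)=0$ and $V_i(t+1)=(V_i(t)+X(t)-i)^+$. Then $V_1\ge V_2$, and by induction
$$q(t)\le V_2(t)+6N+2.\tag{6}$$
Indeed, if $q(t)>6N$, commodity 2 avoids $e_2$ and $q$ changes by $X(t)-2$. Otherwise $q(t+1)\le6N+X(t)\le6N+2+V_2(t+1)$.

*2) The physical queues.* Let $1\le s\le t$. Under any scheduler, at least $V_1(s)$ packets have yet to finish $e_1$ at the start of slot $s$, and all of them need $e_2$. By (5), another $2(t-s)+q(t)-q(s)$ packets that need $e_2$ arrive in $[s,t)$. The link transmits at most $2(t-s)$ of these packets in that interval. With (6), this gives
$$Q(t)\ge\max_{1\le s\le t}\big(V_1(s)-V_2(s)\big)-6N-2.\tag{7}$$

*3) The arrival distributions.* For (a), choose increasing even integers $t_i$, $i\ge1$, such that $x_i=2\lceil if(t_i)\rceil$ satisfies $(i/t_i)\,x_i^p\le\rho2^{-i}$. This is possible because $f(t)^p/t\to0$, and it implies $x_i\le t_i$. Give $X(t)$ mass $i/t_i$ at $x_i$ for each $i$, and the remaining mass at zero. Then $\mathbb EX\le\mathbb EX^p\le\rho$.

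The probability that no batch of size $x_i$ arrives in the first $t_i/2$ slots is at most $e^{-i/2}$. Almost surely, such a batch arrives for all large $i$. In the $x_i/2$ slots starting with its arrival, $V_2$ is not truncated at zero, so $V_1-V_2$ grows by at least one per slot. By (7), $Q(t)\ge if(t_i)-6N-2$ for all $t\ge t_i$. We may assume $f\ge1$, so both assertions of (a) follow.

For (b), let $X(t)=2$ with probability $\rho/2$, and zero otherwise. Then $V_2\equiv0$, and $r$ consecutive nonzero arrivals make $V_1\ge r$. Take $r=\lfloor\ln t/(2\ln(2/\rho))\rfloor$. The probability that $[0,t)$ contains no such run is at most $\exp(-\lfloor t/r\rfloor/\sqrt t)$, which is summable. Now apply (7).

In both cases Fatou's lemma gives $\mathbb EQ(t)\to\infty$, so $D=\infty$. ∎

### C. Polynomial delay for fixed routes

Fix $\delta\in(0,1)$. Partition the hop counts $0,\dots,H-1$ into consecutive *bands* of sizes $h_1,\dots,h_B$. Put
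$$\Gamma_0=1,\qquad\Gamma_b=21h_b\Gamma_{b-1}/\delta,\qquad\Gamma=\Gamma_B .$$
The next lemma is deterministic and does not require fixed routes.

**Lemma 2.** *Let $\psi:\mathbb Z\to[1,\infty)$ satisfy $|\psi(s)-\psi(s')|\le|s-s'|/(3\Gamma)$. Suppose that the packets arriving in any interval $I$ of slots bring*

*(i) at most $(1-\delta)|I|+\max_I\psi$ work to each resource;*

*(ii) at most $\delta|I|/5+\max_I\psi$ work, summed over all resources, in each band of size greater than one.*

*Then under ENTO, a packet arriving in slot $u$ has no copy in the network in any slot $s\ge u+\Gamma\psi(u)$.*

*Proof.* We show that it has no copy in bands $1,\dots,b$ in any slot $s\ge u+\Gamma_b\psi(u)$. We use induction on $b$ and, for each $b$, on $u$. The case $b=0$ is vacuous.

Two observations will be used. First, $\psi(s')\le2\psi(s)$ whenever $|s'-s|\le3\Gamma\psi(s)$. Second, suppose that the assertion holds for $(b',u')$ and that a packet from slot $u'$ has a copy in the first $b'$ bands in slot $s$. Then $s-u'<\Gamma_{b'}\psi(u')\le\Gamma_{b'}\psi(s)+(s-u')/3$, so
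$$s-u'<\tfrac32\Gamma_{b'}\psi(s).\tag{8}$$

Write $\gamma=\Gamma_{b-1}$, $\psi_0=\psi(u)$, $T=\lceil\Gamma_b\psi_0\rceil$ and $u_1=u+\lceil\gamma\psi_0\rceil$. If the assertion fails for $(b,u)$, then some copy, traced back through its ancestors, is in band $b$ throughout $[u_1,u+T]$. Whenever it does not finish its hop, its resource spends the whole slot on the first $b$ bands.

*Case $h_b>1$.* Remove from $[u_1,u+T)$ the slots in which the copy finishes a hop. What remains is at most $h_b$ intervals, of total length at least $T-2\gamma\psi_0-h_b$. In each such interval $I$ the copy waits at one resource.

By (8), the work that this resource does in $I$ on bands before $b$ belongs to packets that arrived in $I$ or in the preceding $3\gamma\psi_0$ slots. By (i), this work is at most $(1-\delta)|I|+5\gamma\psi_0$. Summing over the intervals, at least $\delta T-8h_b\gamma\psi_0$ work is done in band $b$ during $[u,u+T)$.

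On the other hand, by (8) and the induction on $u$, that work belongs to packets arriving in an interval of length at most $\frac52T$. By (ii), it is at most $\delta T/2+2\psi_0$. Hence $T\le20h_b\gamma\psi_0/\delta<\Gamma_b\psi_0$, a contradiction.

*Case $h_b=1$.* One resource $e$ spends all of $[u_1,u+T)$ on the first $b$ bands. Extend this interval backward as far as that property holds, and let $s$ be its first slot. At the end of slot $s-1$, resource $e$ had finished all work of these bands in its queue.

So the work done in the interval belongs to packets that arrive from slot $s$ on, or that had a copy in a band before $b$ in slot $s-1$. By (8), the latter arrived in the $4\gamma\psi(s)$ slots before $s$. If the interval had at least $R=\lceil7\gamma\psi(s)/\delta\rceil$ slots, then (i) would give $R\le(1-\delta)R+6\gamma\psi(s)$, which is false. Therefore
$$u+T-s<\Gamma_b\psi(s)/3 .$$

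If $s\ge u$, then $\psi(s)\le2\psi_0$ because $s\le u_1$. If $s<u$, the last inequality gives $\psi(s)\le\psi_0+\psi(s)/9$, and again $\psi(s)\le2\psi_0$. Thus $T<2\gamma\psi_0+\frac23\Gamma_b\psi_0<\Gamma_b\psi_0$, a contradiction. ∎

*Proof of Theorem 3:* Let $\delta=(1-\rho)/2$ and $\alpha=\delta/10$. The *weight* of a hop count is the mean work per slot that arrivals bring at that hop count, summed over resources. The weights total at most $\rho\bar m$.

Form the bands greedily. Take the longest run of total weight at most $\alpha$, or a single hop count if its weight exceeds $\alpha$. Any two consecutive bands weigh more than $\alpha$. Hence $B\le1+40\rho\bar m/(1-\rho)$ and $\Gamma\le\bar\Gamma$.

Fix a slot $u$, delete its arrivals, and put $\eta=1/(3\Gamma)$. Let $\sigma\ge0$ be the least number for which (i) and (ii) hold with $\sigma+\eta|s-u|$ in place of $\psi(s)$.

Each condition concerns a sum of independent variables in $[0,\beta]$ whose means are at least $\alpha$ below the allowed rate. By Hoeffding's inequality, the sum over $I$ exceeds the allowed rate times $|I|$ by more than $y$ with probability at most
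$$\exp\Big(-\frac{2(\alpha|I|+y)^2}{|I|\beta^2}\Big)\le e^{-\theta y},\qquad\theta=\frac{8\alpha}{\beta^2}.$$
At most $4(d+1)$ intervals have their farthest slot at distance $d$ from $u$. Therefore
$$\mathbb P(\sigma>y)\le(\bar m+B)\sum_{d\ge0}4(d+1)e^{-\theta(y+\eta d)}\le\nu e^{-\theta y},\qquad\nu=\frac{16(\bar m+B)}{(\theta\eta)^2}.$$

With the arrivals of slot $u$ restored, Lemma 2 applies to $\psi(s)=\sigma+\beta+\eta|s-u|$. Those packets can contribute to $Q(t)$ only if $t-u<\Gamma(\sigma+\beta)$, and their number is independent of $\sigma$. The tail bound is uniform in $u$, so summing over $u<t$ gives
$$\mathbb EQ(t)\le\lambda\Gamma\Big(\beta+\frac{1+\ln\nu}{\theta}\Big).$$
Since $B\le\Gamma$ and $1/\delta\le\Gamma$, we have $\ln\nu=O(\ln(\bar m\beta\Gamma))$. ∎

### D. The delay exponent of the star

The upper bound in Theorem 4 is Theorem 3 with $\bar m\le3n$, $H\le n(M+1)$ and $\beta=M$. For the lower bound, put
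$$k=\lceil8/\rho\rceil,\qquad F=\lceil16\ln(64k)\rceil,\qquad C=24Fk,\qquad L=\Big\lfloor\frac{n-1}{2C+2}\Big\rfloor .$$
We show that the lower limit is at least $L+1$. This suffices, since $L+1\ge n/(2C+2)$. If $L=0$, a chain of $M$ functions at the hub already has delay at least $M-1$, so assume $L\ge1$.

From now on $n$ and $\rho$ are fixed, implied constants may depend on them, and $M$ is large.

#### 1) Construction

Set
$$K=\lfloor M/\ln^3M\rfloor,\qquad J=8CK,\qquad h=15(C+1)J,\qquad H=(2L+2)h+1,$$
$$g=2H,\qquad\Delta_0=8g\lceil\ln K\rceil^2,\qquad\Delta_\ell=(3FK)^\ell\Delta_0 .$$
Thus $J,H,g=\Theta(K)$, $g=o(\Delta_0)$ and $\Delta_0=o(M)$.

For $0\le\ell<L$, *level* $\ell$ consists of leaves $Z_{\ell,j}$ and $Y_{\ell,j}$, $0\le j\le C$. We call $Y_{\ell,j}$ the *mirror* of $Z_{\ell,j}$.

Every commodity starts at the hub and ends at the node of its last function. Its first function, at the hub, has work $\varepsilon$ and shrinks the packet to size $\varepsilon$, where $\varepsilon$ is chosen below. Later functions have scaling factor one, and their requirements are chosen to give the stated work. A hop of work $\varepsilon$ is *light*, and all other hops are *heavy*. Every transmission is light.

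There are three kinds of commodities, with mutually independent arrivals.

- **Payloads $P_\ell$, $0\le\ell\le L$.** In each slot, $P_0$ receives a batch of $\Delta_0$ packets with probability $1/\Delta_0$. For $\ell\ge1$, $P_\ell$ receives one packet per slot and first makes $J$ laps through $Y_{\ell-1,0},\dots,Y_{\ell-1,C}$. It runs four consecutive light functions at each stop. Every $P_\ell$ with $\ell<L$ then does the following for $j=1,\dots,C$: a function of work $1/k$ at $Z_{\ell,j}$, a function of work $1/k$ at $Y_{\ell,j}$, and a light function at $Z_{\ell,j}$.
- **Pacers $R_\ell$, $0\le\ell<L$.** One packet arrives per slot and makes $J$ laps. A lap consists of a function of work $1/(kJ)$ at $Z_{\ell,0}$, a function of work $1/(kJ)$ at $Y_{\ell,0}$, and one light function at each of $Z_{\ell,1},\dots,Z_{\ell,C}$.
- **Triggers $T_\ell$, $1\le\ell\le L$.** In each slot, a batch of $g$ packets arrives with probability $1/\Delta_\ell$. Each packet runs a function of work 1 at each of $Z_{\ell-1,0},\dots,Z_{\ell-1,C}$.

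Give the triggers index 0, and give $P_0,R_0,P_1,R_1,\dots,P_L$ the indices $1,\dots,2L+1$. A commodity of index $i$ begins with $ih+1$ light functions at the hub, including the shrinking function. The rest of its route has at most $h$ hops. So every route has at most $H$ hops, and *on every leaf and link ENTO prefers the smaller index*. In particular, at each leaf triggers come first, and all heavy work precedes all light work.

The heavy load at a leaf is at most $1/k+g/\Delta_0$, and the heavy work arriving in a slot is $O(\Delta_0)$. For all sufficiently small $\varepsilon$, the instance therefore satisfies conditions 1–3 of Section IV-B. Theorem 3 then gives $\sup_t\mathbb EQ(t)\le\bar Q$, where $\bar Q$ does not depend on $\varepsilon$.

Let $a=\Delta_0+Lg+2L$, which bounds the number of arrivals in a slot. We fix such an $\varepsilon$ with
$$\varepsilon\le\frac1{kJ\,(64\bar Q+3a\Delta_L)}.\tag{9}$$

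#### 2) Open and closed leaves

A leaf is *closed* in a slot if the heavy work in its queue is at least one, and *open* otherwise. A closed leaf performs no light work.

The following facts hold at all times. All work at hop count zero is done in the slot of arrival. Trigger packets never wait on a link, since at most $g$ of them reach it per slot and they have the highest priority. A leaf $Z$ that holds a trigger packet spends the whole slot on one such packet. Otherwise it finishes up to $k$ heavy functions, or up to $kJ$ if $Z=Z_{\ell,0}$, and leaves none partly done.

On the two links from $Z$ to its mirror $Y$, these payload or pacer packets yield only to triggers. By (9), they reach $Y$ exactly three slots after their service at $Z$. They bring at most one unit of work and are served at once. Hence
$$Y\text{ is closed in slot }t+3\iff Z\text{ is closed and holds no trigger packet in slot }t.\tag{10}$$

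A *block* of level $\ell$ is an interval $[3i\Delta_\ell,\,3(i+1)\Delta_\ell)$ with integer $i\ge0$. Fix a block $W$ of level $L$.

Let $U_\ell(t)$ be the length, at the start of slot $t$, of a unit-rate queue fed by the arrivals of $T_\ell$. It describes the trigger queue at $Z_{\ell-1,0}$ two slots later. Since $(1+(e-1)/\Delta_\ell)e^{-1/g}\le1$, the exponential martingale bound for a random walk gives $\mathbb P(U_\ell(t)>y)\le e^{-y/g}$.

Let $\mathcal E$ be the event that $Q\le64\bar Q$ at the start of $W$, and that $U_\ell(t)\le\Delta_\ell/8$ for all $1\le\ell\le L$ and $t\in W$. As $\Delta_L$ is bounded by a polynomial in $K$,
$$\mathbb P(\mathcal E^c)\le\tfrac1{64}+3L\Delta_Le^{-\ln^2K}\le\tfrac1{32}.\tag{11}$$

On $\mathcal E$, by (9), the light work queued at any resource during $W$ is at most $1/(kJ)$. Queued heavy work is a multiple of $1/(kJ)$. Therefore, *on $\mathcal E$ and during $W$, the hub, every link and every open leaf finish their whole queue in each slot.*

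#### 3) Good blocks

A *frame* of level $\ell$ is an interval $[3iF\Delta_\ell,\,3(i+1)F\Delta_\ell)$, so it consists of $F$ blocks. Each third of a block of level $\ell+1$ consists of $K$ frames of level $\ell$. A *signal* of level $\ell$ is a batch arrival of $P_0$ if $\ell=0$, and of $T_\ell$ otherwise.

A block of level $\ell$ is *good* if

- it has no signal of level $\ell$ in its first third and at least one in its second third; and
- when $\ell\ge1$, at most $K/(16k)$ of the $2K$ frames of level $\ell-1$ in its first two thirds are bad.

A frame is *good* if it contains a good block of its own level, and *bad* otherwise.

**Lemma 3.** *Every block is good with probability at least $1/16$.*

*Proof.* The first condition has probability $x(1-x)\ge1/8$, where $x=(1-1/\Delta_\ell)^{\Delta_\ell}\in[1/4,1/2]$. This settles level zero.

Goodness depends only on arrivals within the block, so distinct blocks of one level are good independently. By induction, a frame of level $\ell-1$ is bad with probability at most $(15/16)^F\le1/(64k)$. By Markov's inequality, the second condition holds with probability at least $1/2$. The two conditions involve different commodities and are therefore independent. ∎

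#### 4) Amplification

In this part we assume $\mathcal E$, and all blocks and frames lie in $W$. For $\ell<L$ we prove the following statement by induction.

> $(\mathrm S_\ell)$ Every good block of level $\ell$ has a slot in which at least $\Delta_\ell/3$ packets of $P_\ell$ are queued for their heavy function at $Z_{\ell,1}$.

Statement $(\mathrm S_0)$ holds because a batch of $P_0$ reaches $Z_{0,1}$ intact within $H$ slots.

**Lemma 4.** *Assume $(\mathrm S_\ell)$. In a frame of level $\ell$ that immediately follows a good frame, each packet of $R_\ell$ is served at most $2C$ times at $Z_{\ell,0}$.*

*Proof.* We drop the index $\ell$. Let $s_1$ be a slot of the good frame given by $(\mathrm S_\ell)$. Suppose that in slot $s_j$ at least $N_j=\Delta/3-6k(j-1)$ payload packets are queued for their heavy function at $Z_j$. Let $t_j\ge s_j$ be the first slot in which $Z_j$ is open. At most $k$ of the packets are served per slot, so
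$$t_j-s_j\ge N_j/k-1\ge\Delta/(4k).$$

All of them finish this function by slot $t_j$, and at most $6k$ do so in $[t_j-5,t_j]$. The others have returned from $Y_j$ by slot $t_j$. They are waiting for their light function at $Z_j$, which has been closed. They finish it together in slot $t_j$ and are queued at $Z_{j+1}$ in slot $s_{j+1}=t_j+3$.

Continue until $j=C$ or until the following frame has ended. Since $C\Delta/(4k)=6F\Delta$ is the length of two frames, the following frame is covered by at most $2C$ intervals of the forms $[s_j,t_j)$ and $[t_j,t_j+3)$. Between two services at $Z_0$, a pacer packet needs more than three slots, and it needs a light service at every $Z_j$ with $j\ge1$. So it is served at $Z_0$ at most once in each interval. ∎

The first step of the next proof uses the fact that two servers can do little work simultaneously. This is the idea behind the virtual stations of Dai and Vande Vate [12].

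**Lemma 5.** *Let $1\le\ell\le L$ and assume $(\mathrm S_{\ell-1})$. Consider a good block of level $\ell$ that starts in slot $t_0$ and has its first signal of that level in slot $u$. No packet of $P_\ell$ arriving in $[t_0+\Delta_\ell/2,\,t_0+\Delta_\ell)$ begins its last lap before slot $u$. Moreover, $(\mathrm S_\ell)$ holds if $\ell<L$.*

*Proof.* Write $\Delta=\Delta_\ell$, $Z_j=Z_{\ell-1,j}$ and $Y_j=Y_{\ell-1,j}$.

*Step 1: some pacer packet is slow.* Among the $2K$ frames of level $\ell-1$ in $[t_0,t_0+2\Delta)$, call a frame *exceptional* if it is the first or if it follows a bad frame. There are at most $1+K/(16k)<K/(8k)$ exceptional frames. They contain fewer than $\Delta/(8k)$ slots.

By Lemma 4, each packet of $R_{\ell-1}$ is served at $Z_0$ at most $4CK=J/2$ times in the other frames. Suppose that all $\Delta/4$ such packets arriving in $[t_0,t_0+\Delta/4)$ received their $J$ services at $Z_0$ before slot $t_0+2\Delta$. Then $Z_0$ would perform at least
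$$\frac\Delta4\cdot\frac J2\cdot\frac1{kJ}=\frac\Delta{8k}$$
work in exceptional frames, which is impossible. Fix one of these packets whose $J$-th service at $Z_0$ does not occur before slot $t_0+2\Delta$.

*Step 2: the payload cannot overtake it.* Since $U_\ell(t_0)\le\Delta/8$, all earlier packets of $T_\ell$ finish by slot $t_0+\Delta/8+3C+1$. So none is present during $[t_0+\Delta/4,u)$.

Let $\tau_i$ be the slot of the fixed pacer packet's $i$-th service at a leaf $Z_j$. Take a payload packet as in the statement, and let $\tau'_i$ be the slot in which it runs the first function of its $i$-th stop. That stop is at the mirror of the leaf of the pacer's $i$-th service. We claim that
$$\tau_i\le\tau_i'-3\qquad\text{whenever }\tau'_i<u .$$

The mirror is open in slot $\tau'_i$. By (10), the corresponding leaf $Z_j$ is open in slot $\tau_i'-3$ and finishes its queue. It remains to check that the pacer packet has joined that queue by then.

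For $i=1$, it has joined by slot $t_0+\Delta/4+H\le\tau'_1-3$. For $i>1$, it joins within six slots of $\tau_{i-1}$. The payload packet needs four functions and two transmissions per stop, so $\tau'_i\ge\tau'_{i-1}+6$. By induction,
$$\tau_{i-1}+6\le\tau'_{i-1}+3\le\tau_i'-3 .$$
This proves the claim. Applying it to the first stop of lap $J$, and using $u<t_0+2\Delta$, proves the first assertion.

*Step 3: the trigger releases the payload.* Let $\ell<L$. Because of the batch arriving in slot $u$, leaf $Z_j$ holds a trigger packet in the $g$ slots starting with $u+2+3j$. By (10), all the mirrors are open throughout $[u+3C+5,\,u+g+4]$.

During this interval, each of the $\Delta/2$ payload packets advances one hop per slot until it reaches $Z_{\ell,1}$. All have reached it by slot $u+3C+5+H\le u+g$. None reached it before slot $u$, and at most $kg$ finish their heavy function there in $[u,u+g)$. So at least $\Delta/2-kg\ge\Delta/3$ are queued for it in slot $u+g$, which lies in the block. ∎

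#### 5) Proof of Theorem 4

Lemma 5 and induction give $(\mathrm S_\ell)$ on $\mathcal E$ for all $\ell<L$. By Lemma 3 and (11), with probability at least $1/32$ the block $W$ is good and $\mathcal E$ holds.

In that case Lemma 5, with $\ell=L$, gives $Q(t)\ge\Delta_L/4$ throughout the last $\Delta_L/4$ slots of the first third of $W$. Hence
$$\frac1{|W|}\sum_{t\in W}\mathbb EQ(t)\ge\frac{\Delta_L}{1536}.$$
This holds for every block of level $L$, and $\lambda\le3L+1$. Therefore
$$D=\Omega(\Delta_L)=\Omega(K^{L+1})=M^{L+1-o(1)} .$$

Finally, consider the following static division of capacity on the same instance. At every hop, reserve enough capacity for two packets per slot of each payload and pacer, and for one packet every two slots of each trigger. The reservations at a resource total at most $2/k+1/2+O(\varepsilon H)\le1$.

All hops of a commodity then have the same packet rate, so packets queue only at the first hop. That queue has utilization at most $1/2$ and batches of at most $\Delta_0$ packets. The average delay is $O(\Delta_0+H)=O(M)$. ∎

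### E. Strong stability with a capacity margin

*Proof of Proposition 1:* Inequality (2) holds for the reduced capacities, since the load relative to them is less than one. With $x$ a bound on $G_0$ and $\theta$ small, (3) gives
$$\mathbb Ee^{\theta Y(t+1)}\le(1-\theta\kappa/2)\,\mathbb Ee^{\theta Y(t)}+e^{\theta(y_0+x)} .$$
So $Y(t)=\|\tilde Q(t)\|_2$ has an exponential tail, uniformly in $t$.

By the modified recursion, the packets arriving in an interval $I$ that ends in slot $v$ bring at most $(1-\delta)|I|+Y(v+1)/\mu_{\min}$ work to any resource, where $\mu_{\min}=\min_e\mu_e$. Apply Lemma 2 with all bands of size one and
$$\psi(s)=1+\sup_{v\ge0}\Big(\frac{Y(v+1)}{\mu_{\min}}-\frac{|v-s|}{3\Gamma}\Big)^+ .$$
By a union bound over $v$, $\psi(s)$ has an exponential tail, uniformly in $s$. If at most $a$ packets arrive per slot, then
$$\mathbb EQ(t)\le a\sum_{u<t}\mathbb P\big(\Gamma\psi(u)>t-u\big),$$
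which is bounded in $t$. ∎

## References

[1] J. Zhang, A. Sinha, J. Llorca, A. Tulino, and E. Modiano, "Optimal control of distributed computing networks with mixed-cast traffic flows," arXiv:1805.10527, 2018.

[2] A. Sinha and E. Modiano, "Optimal control for generalized network-flow problems," *IEEE/ACM Trans. Networking*, vol. 26, no. 1, pp. 506–519, 2018.

[3] Y. Cai, J. Llorca, A. M. Tulino, and A. F. Molisch, "Joint compute-caching-communication control for online data-intensive service delivery," arXiv:2205.01944, 2022.

[4] P. Li, J. Zhang, J. Llorca, X. Fu, X. Cheng, and C. Chen, "Throughput-optimal control of distributed computing networks for service DAGs," arXiv:2611.05007, 2026.

[5] M. J. Neely, "Stability and capacity regions for discrete time queueing networks," arXiv:1003.3396, 2010.

[6] L. Bui, R. Srikant, and A. Stolyar, "Novel architectures and algorithms for delay reduction in back-pressure scheduling and routing," arXiv:0901.1312, 2009.

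[7] D. Gamarnik, "Stability of adaptive and non-adaptive packet routing policies in adversarial queueing networks," *SIAM J. Comput.*, vol. 32, no. 2, pp. 371–385, 2003.

[8] M. Andrews, B. Awerbuch, A. Fernández, T. Leighton, Z. Liu, and J. Kleinberg, "Universal-stability results and performance bounds for greedy contention-resolution protocols," *J. ACM*, vol. 48, no. 1, pp. 39–69, 2001.

[9] S. H. Lu and P. R. Kumar, "Distributed scheduling based on due dates and buffer priorities," *IEEE Trans. Automatic Control*, vol. 36, no. 12, pp. 1406–1416, 1991.

[10] J. G. Dai and G. Weiss, "Stability and instability of fluid models for reentrant lines," *Math. Oper. Res.*, vol. 21, no. 1, pp. 115–134, 1996.

[11] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, no. 3, pp. 502–525, 1982.

[12] J. G. Dai and J. H. Vande Vate, "The stability of two-station multitype fluid networks," *Oper. Res.*, vol. 48, no. 5, pp. 721–744, 2000.
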